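\documentclass[letterpaper,11pt]{llncs}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{assumption}{Assumption}
\newcommand{\eproof}{\hfill $\Box$}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\tx}{\widetilde{x}}

\begin{document}

\title{Byzantine Consensus and Optimization with Private Links:\\ Tight Conditions for Arbitrary Directed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle
\begin{center}Technical Report\\ January 2027\end{center}

\centerline{\bf Abstract}
\medskip

We determine what Byzantine fault-tolerant multi-agent optimization can achieve on an arbitrary synchronous directed network. The agents may toss coins, and faulty agents cannot read the links between non-faulty agents. No signatures, shared keys or hardness assumptions are used.

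We first give a necessary and sufficient graph condition for Byzantine consensus with arbitrarily small error probability. It lies strictly between the known conditions for deterministic algorithms and for algorithms with signatures. Then, for every network, fault set and dimension $d$, we find the exact maximum number $\gamma$ of non-faulty cost functions that can be guaranteed positive weight in the optimized objective. This number is attained with weights at least $\frac{1}{(d+1)\gamma}$. The same method identifies all solvable agreement problems with finite input sets on networks that admit consensus, and gives the exact answers for deterministic algorithms as well. The two models differ widely. With up to $f$ faults among $n$ agents, private coins lower the required incoming degree from $2f+1$ to $f+1$, and can raise $\gamma$ from $f+1$ to $n-2f$.

\section{Introduction}

In multi-agent optimization, each agent of a network holds a convex cost function, and the agents want to agree on a point of small total cost. If up to $f$ agents are Byzantine, the average of the non-faulty costs cannot be minimized \cite{PartI}. Su and Vaidya therefore proposed to minimize {\em some} convex combination of the non-faulty costs in which at least $\gamma$ weights are at least $\beta$. For a scalar variable on a complete network, they found the optimal $\gamma$ \cite{PartI,PartIII}. For directed networks, they analyzed two algorithms, one with $\gamma$ governed by source components and one with $\gamma$ governed by incoming degrees, and asked for a better bound \cite{PartIV}.

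Behind their question is a more basic one: {\em on a given directed network, how many non-faulty agents can any algorithm take into account?} To answer it, one must first know on which networks the agents can agree at all. This is known for deterministic algorithms \cite{TV} and for algorithms with signatures \cite{VT26}. We are not aware of a characterization for randomized algorithms with private links, the usual model of unconditional security. On undirected networks that model has the same graph condition as the deterministic one. On directed networks it does not, because a link from $u$ to $v$ can carry a secret key with which $u$ later recognizes messages from $v$. Whether the key is useful depends on the routes back to $u$, and therefore on which agents are faulty.

\paragraph{\bf Contribution:} We make three contributions.
\begin{enumerate}
\item We characterize the directed networks that admit randomized Byzantine consensus (Theorem~\ref{t:cons}).
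\item We determine the optimal $\gamma$ for constrained optimization on every directed network and in every dimension, with $\beta$ optimal up to a factor $d+1$ (Theorem~\ref{t:opt}).
\item We characterize the solvable validity conditions on networks that admit consensus (Theorem~\ref{t:all}).
\end{enumerate}
All three answers are stated in terms of graphs glued together from copies of the network. Such graphs are a classical tool for impossibility proofs. We identify the gluings that an adversary can simulate without reading private links, and show that they are the only obstacles. The proofs also cover deterministic algorithms (Theorem~\ref{t:det}). Our algorithms establish feasibility. Unlike those of \cite{PartIV}, they use knowledge of the topology and are not efficient.

\subsection{Problem Formulation}

A set $\calV$ of $n$ agents communicates in synchronous rounds over a directed graph $G(\calV,\calE)$ known to all. Let $1\le f<n$. A {\em fault set} is any set of at most $f$ agents. Before the execution, an adversary chooses a fault set $\calF$ and takes control of its members. We write $\calN=\calV-\calF$. The adversary is computationally unbounded and knows the algorithm and all inputs. During the execution it sees only the messages addressed to $\calF$. The agents have independent private coins.

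An algorithm has {\em error} $\epsilon$ if, for all inputs and adversaries, it terminates and meets its specification with probability at least $1-\epsilon$. A problem is {\em solvable} if it has an algorithm with error $\epsilon$ for every $\epsilon>0$.

\medskip\noindent{\bf Problem 1 (consensus):} Each agent has an input bit. All non-faulty agents must output the same bit, and it must be the input of a non-faulty agent.

\medskip\noindent{\bf Problem 2 (optimization):} Let $\calX\subseteq\reals^d$ be compact and convex, with nonempty interior. Agent $i$ has a convex, continuously differentiable cost $h_i:\calX\to\reals$. All non-faulty agents must output the same point $\tx$, and for some weights $\alpha_i\ge0$,
\begin{align}\label{e:prob}
\tx\in\arg\min_{x\in\calX}\sum_{i\in\calN}\alpha_ih_i(x),\qquad \sum_{i\in\calN}\alpha_i=1,\qquad \sum_{i\in\calN}{\bf 1}(\alpha_i\ge\beta)\ge\gamma.
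\end{align}
The parameters $\beta>0$ and $\gamma$ may depend on $\calF$. The case $d=1$ is the problem studied in \cite{PartIV}.

\medskip
A {\em string} is a bit sequence of prescribed finite or countable length. As in \cite{PartI}, a message may describe a whole cost function, for instance by its values on a countable dense set. If the inputs are finite strings, all messages of our algorithms are finite. Our algorithms read a missing or malformed message as the zero string.

\subsection{Related Work}

Problem 2 was introduced in \cite{PartI}. For $d=1$ and a complete network with $n>3f$, the optimum is $\gamma=|\calN|-f$, attained with $\beta=\frac1{2\gamma}$ \cite{PartI,PartIII}. Theorem~\ref{t:opt} contains this result. On directed networks, \cite{PartIV,SG} give guarantees for particular iterative algorithms. Work on vector variables assumes redundant costs \cite{GV}, or proves convergence to a region around the optimum \cite{KXS}. Our use of Helly's theorem follows work on vector consensus in complete networks \cite{MH,VG}.

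On undirected networks, consensus is possible exactly when $n>3f$ and the connectivity exceeds $2f$ \cite{Dolev}. The gluing argument for this bound is due to Fischer, Lynch and Merritt \cite{FLM}; see \cite{GY} for randomized lower bounds. Tseng and Vaidya \cite{TV} found the tight condition for deterministic algorithms on directed networks, later restated as 3-reach \cite{STV}. Vaidya and Tseng \cite{VT26} recently found the tight condition with signatures. Civit et al.\ \cite{Civit} classified the solvable validity conditions on complete networks.

The use of keys sent against the direction of a message is due to Desmedt and Wang \cite{DW}. Probabilistic transmission from one non-faulty sender to one non-faulty receiver is characterized in \cite{SR,SGSR,MAS}, by arguments that compare two fault sets. Our Lemma~\ref{l:pair} is a variant of those protocols. These results do not decide consensus, which involves three fault sets and can be solvable when transmission is not (Example~\ref{x:four}). Pairs of fault sets also govern hypothesis testing by one observer in undirected networks with signatures \cite{MC}.

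We use four further standard ideas: weak consensus \cite{Dolev}, phases led by a king \cite{BGP}, one-time tags \cite{Lamport}, and restarting after a detected dispute \cite{BH}.

\subsection{Preliminaries}

An {\em incoming} ({\em outgoing}) {\em neighbor} of a set of agents is an agent outside the set with a link to (from) it. For $A\subseteq\calV$, the {\em source component} $S(A)$ is the set of agents of $G-A$ that have a path in $G-A$ to every agent of $G-A$. Walks may have length zero.

\begin{definition}
Let $J$ be a finite set of {\em scenarios}, and give each $j\in J$ a fault set $F_j$ (repetitions are allowed). A {\em gluing} is a directed graph $H$ obtained from disjoint copies of the graphs $G-F_j$ by identifying some copies of the same agent.
\end{definition}

For $v\notin F_j$, let $v^j$ be the vertex of $H$ that represents $v$ in scenario $j$. We say that it {\em belongs} to $j$. A vertex is {\em shared} if it belongs to two or more scenarios, and {\em active} if it has a walk in $H$ to a shared vertex.

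\begin{definition}\label{d:sealed}
A gluing is {\em sealed} if $|J|\ge2$, every two scenarios share a vertex, and the following hold for every link $(u,v)$ and all scenarios $j,k$ with $u,v\notin F_j\cup F_k$.
\begin{description}
\item[(G1)] If $v^j=v^k$, then $u^j=u^k$.
\item[(G2)] If $u^j=u^k$ and $v^j$ is active, then $v^j=v^k$.
\end{description}
\end{definition}

Informally, (G1) says that no link has two senders, and (G2) says that no link that matters has two receivers.

Under (G1), a copy of $v$ has an edge from at most one copy of $u$. So once inputs are assigned to the vertices, any algorithm for $G$ can be {\em run on $H$}. Each copy of $v$ executes the code of $v$ with its own coins. On link $(u,v)$ it receives what that copy of $u$ addresses to $v$, or nothing if there is no such copy. The {\em view} of a vertex or an agent consists of its input, coins and received messages.

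\begin{lemma}\label{l:sim}
Let $H$ satisfy (G1), and let $W$ be a set of vertices belonging to scenario $k$. Suppose that
\begin{quote}
$(*)$ if an edge leads from some $u^k$ to a copy $x$ of an agent $v\notin F_k$, and $x$ has a walk to $W$, then $x=v^k$.
\end{quote}
Give each $v\notin F_k$ the input of $v^k$. Then there is an adversary with $\calF=F_k$ under which the views of the agents represented in $W$ have the same joint distribution as the views of $W$ in $H$.
\end{lemma}
\begin{proof}
Let $U$ be the set of vertices with a walk to $W$. No edge enters $U$ from outside. The real agent $v\notin F_k$ plays $v^k$, and the adversary simulates the other vertices of $U$. By $(*)$, a message from a real agent to a simulated vertex is addressed to a faulty agent, so the adversary sees it. If a simulated copy of $u$ has an edge to some $v^k$, then $u\in F_k$, since otherwise (G1) would make that copy $u^k$. So the adversary can deliver the message. On all other links it stays silent. By induction on the rounds, $U$ evolves as in $H$. \eproof
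\end{proof}

\begin{lemma}\label{l:common}
Suppose an algorithm with error $\epsilon$ makes the non-faulty agents agree on a valid output, where validity depends only on $\calF$ and the non-faulty inputs. Assign inputs to the vertices of a sealed gluing with fewer than $1/\epsilon$ scenarios. Then some output is valid in all its scenarios.
\end{lemma}
\begin{proof}
Run the algorithm on the gluing. By (G2), condition $(*)$ holds for each scenario $k$, with $W$ the set of its shared vertices. By Lemma~\ref{l:sim} and a union bound, with positive probability the shared vertices of every scenario agree on an output valid in that scenario. These outputs coincide, since every two scenarios share a vertex. \eproof
\end{proof}

Our algorithms use coins only to draw keys. A {\em key} consists of independent uniform $s$-bit words $\kappa(p,b)$, one for each position $p$ and bit $b$. The {\em tag} of a string $m$ is $(\kappa(p,m_p))_p$.

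\begin{lemma}\label{l:tag}
Suppose that $m$ is fixed before the key is drawn, and that a pair $(m',t')$ depends on the key only through the tag of $m$. Then the probability that $m'\ne m$ and $t'$ is the tag of $m'$ is at most $2^{-s}$.
\end{lemma}
\begin{proof}
Condition on $m$, its tag and $(m',t')$. At the first position $p$ with $m'_p\ne m_p$, the word $\kappa(p,m'_p)$ is still uniform. \eproof
\end{proof}

A property of a procedure holds {\em with high probability} (w.h.p.) if its failure probability can be made arbitrarily small by increasing $s$, with no change in the number of rounds. This must hold even if the adversary is told everything that happened before the procedure. Every call draws fresh keys, so such guarantees compose by the union bound.

We use two classical theorems. {\em Helly:} finitely many convex sets in $\reals^d$ have a common point if every $d+1$ or fewer of them do. {\em Kakutani:} a set-valued map $\Phi$ from a nonempty compact convex subset of a Euclidean space to itself, with closed graph and nonempty convex values, has a point $z\in\Phi(z)$.

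\section{Byzantine Consensus}

Let $A,B,C$ be fault sets, and let $L\subseteq\calV-A-B$ and $R\subseteq\calV-A-C$ be disjoint and nonempty. Let $H(L,R)$ be the gluing with three scenarios $0,*,1$ and fault sets $F_0=B$, $F_*=A$, $F_1=C$, in which
\[
v^0=v^*\ \text{ for } v\in L,\qquad v^1=v^*\ \text{ for } v\in R.
\]
We also write $L$ and $R$ for the two sets of shared vertices.

\begin{definition}\label{d:split}
The tuple $(A,B,C,L,R)$ is a {\em split} if
\begin{description}
\item[(S1)] every incoming neighbor of $L$ lies in $A\cup B$,
\item[(S2)] for every outgoing neighbor $w\notin A\cup B$ of $L$, neither $w^0$ nor $w^*$ has a walk to $L$ in $H(L,R)$,
\end{description}
and the same two conditions hold with $R,C,1$ in place of $L,B,0$.
\end{definition}

\begin{theorem}\label{t:cons}
Problem 1 is solvable on $G(\calV,\calE)$ if and only if $G$ has no split. If $G$ has a split, no algorithm has error less than $1/3$.
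\end{theorem}

\begin{example}\label{x:four}
Let $f=1$. Take a complete triangle $T$ and a fourth agent $z$ that hears all of $T$ but speaks only to one agent $a\in T$. In a split, (S1) forces $L\supseteq T-A-B$ and $R\supseteq T-A-C$, so $A,B,C$ are the three singletons of $T$. Then $z$ has a path to $L$ in whichever of $G-A$ and $G-B$ contains $a$. So (S2) forces $z\in L$, and likewise $z\in R$, a contradiction. Thus consensus is solvable, although $a$ can cut $z$ off from everyone and $T$ alone cannot reach consensus.

Deterministic consensus is impossible here, because it needs incoming degree $2f+1$ \cite{TV}. On the other hand, $T$ alone has a split but admits consensus with signatures \cite{VT26}. So the three models have different graph conditions.
\end{example}

\subsection{Necessity}

Suppose that $(A,B,C,L,R)$ is a split and that an algorithm has error $\epsilon$. By (S1), $H(L,R)$ satisfies (G1). Give input $1$ to the vertices belonging to scenario $1$ and input $0$ to all others. Since $L\cap R=\emptyset$, all inputs in scenario $0$ are $0$.

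We check $(*)$ for $k=0$ and $W=L$. A violating edge would lead from $L$ to some $w^*$, where $w\notin A\cup B$ is an outgoing neighbor of $L$. This is excluded by (S2). The case $k=1$, $W=R$ is symmetric. For $k=*$ and $W=L\cup R$, a violating edge would lead, up to symmetry, to some $w^0$ with $w$ as before. Any walk from $w^0$ to $L\cup R$ meets $L$, so (S2) excludes this too.

By Lemma~\ref{l:sim}, each of the following events has probability at least $1-\epsilon$: $L$ outputs $0$; $R$ outputs $1$; $L$ and $R$ agree. They cannot all occur, so $\epsilon\ge1/3$.

\subsection{Sufficiency}

\begin{assumption}\label{a:1}
The graph $G(\calV,\calE)$ has no split.
\end{assumption}

Under Assumption~\ref{a:1}, $S(A)\neq\emptyset$ for every fault set $A$. Otherwise $G-A$ would have two strongly connected components $L,R$ with no incoming edges, and $(A,A,A,L,R)$ would be a split.

Fix fault sets $A,B,C$ and distinct agents $\ell\notin A\cup B$ and $r\notin A\cup C$. Think of $\ell$ as believing that $\calF=B$ and all non-faulty inputs are $0$, and of $r$ as believing that $\calF=C$ and all non-faulty inputs are $1$. If in fact $\calF=A$, we want one of them to discover its mistake and raise an {\em alarm}. An alarm is a local flag and is never communicated.

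A {\em report from $v$ to $\ell$}, where $v\notin A\cup B$, is a procedure with a fixed number of rounds. It starts with $v$ holding a string $m$ and ends with $\ell$ holding a string or the symbol $\bot$. Both $\ell$ and $r$ may raise alarms during it. We require that, w.h.p.,
\begin{description}
\item[(a)] if $\calF=B$ then $\ell$ raises no alarm, and if $\calF=C$ then $r$ raises no alarm (even if $v$ is faulty);
\item[(b)] if $\calF=B$, then $\ell$ obtains $m$ or $\bot$;
\item[(c)] if $\calF=A$ and neither agent raises an alarm, then $\ell$ obtains $m$.
\end{description}
A report to $r$ is defined by exchanging $(\ell,B)$ with $(r,C)$. Note that (a) is the same for both kinds. We say that $v$ {\em can report} if it has a report for every string length.

\begin{lemma}\label{l:report}
Under Assumption~\ref{a:1}, some agent $z\notin A\cup B\cup C$ can report both to $\ell$ and to $r$.
\end{lemma}
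\begin{proof}
We grow sets $L\subseteq\calV-A-B$ and $R\subseteq\calV-A-C$ of agents that can report to $\ell$ and to $r$, starting from $L=\{\ell\}$ and $R=\{r\}$. While the sets are disjoint, one of the conditions of Definition~\ref{d:split} fails, say for $L$. We show that $L$ can then be enlarged. Hence the sets eventually meet.

If (S1) fails, some $w\notin L\cup A\cup B$ has a link to an agent of $L$. It sends $m$ to that agent, which reports it.

Suppose (S2) fails. Then there is a link $(u,w)$ with $u\in L$ and $w\notin L\cup A\cup B$, and a walk $P$ in $H(L,R)$ from $w^0$ or $w^*$ to $L$. Stop $P$ at its first vertex $y$ in $L$. There are two cases.

{\bf Case (i):} $P$ starts at $w^0$. Then $P$ is a walk in $G-B$.

{\bf Case (ii):} $P$ starts at $w^*$. Then $P$ consists of edges of $G-A$ and of {\em detours}, which are walks in $G-C$ that begin and end in $R$.

The report from $w$ has four steps.
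\begin{enumerate}
\item Agent $u$ sends a fresh key to $w$. The pair formed by $m$ and its tag is relayed from $w$ along $P$.
\item In case (ii), for each detour, its first agent reports to $r$ the pair it sent, and its last agent reports to $r$ the pair it received. If $r$ obtains two different strings, neither of them $\bot$, it raises an alarm.
\item Agent $y$ reports to $\ell$ the pair it received. Then $u$ reports the key to $\ell$.
\item If either result of step 3 is $\bot$, then $\ell$ obtains $\bot$. Otherwise $\ell$ checks the tag. If the tag is right, $\ell$ obtains the string. If it is wrong, $\ell$ obtains $\bot$, and in case (i) it also raises an alarm.
\end{enumerate}
Assume that all the inner reports have properties (a)--(c). If $\calF\in\{A,B\}$, then $u,w,y$ are non-faulty, and $y$ receives its pair before the key is reported. By Lemma~\ref{l:tag}, we may then also assume that this pair has a wrong tag or carries $m$.

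Let $\calF=B$. The results of step 3 are correct or $\bot$, which gives (b). In case (i) the walk $P$ is fault-free, so step 4 raises no alarm. Let $\calF=C$. The detours are fault-free and the results of step 2 are correct or $\bot$, so step 2 raises no alarm. This proves (a).

Finally, let $\calF=A$ and suppose there is no alarm. Then all inner reports are correct. In case (i) the tag is right, so $\ell$ obtains $m$. In case (ii) every detour delivered its pair unchanged, and the rest of $P$ is fault-free. So $\ell$ again obtains $m$. This proves (c). \eproof
\end{proof}

\begin{lemma}\label{l:weak}
Under Assumption~\ref{a:1}, there is a procedure {\sc Weak} with inputs in $\{0,1\}$ and outputs in $\{0,\frac12,1\}$ such that, w.h.p., the non-faulty outputs differ by at most $\frac12$, and equal $b$ if all non-faulty inputs equal $b$.
\end{lemma}
\begin{proof}
For every tuple $(A,B,C,\ell,r)$, run the following {\em test}. The agent $z$ of Lemma~\ref{l:report} reports its input to $\ell$ and to $r$. In addition to the alarms inside the reports, $\ell$ raises an alarm if it obtains $1$, and $r$ does so if it obtains $0$.

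An agent with input $0$ outputs $0$ if, for some fault set $B$ not containing it, it raised no alarm in the role of $\ell$ in any test with that $B$. An agent with input $1$ outputs $1$ if the same holds for some $C$ in the role of $r$. All other agents output $\frac12$.

If all non-faulty inputs are $0$, then by (a) and (b) the set $B=\calF$ works for every non-faulty agent. The case of input $1$ is symmetric. Now suppose a non-faulty $\ell$ outputs $0$ using $B$, and a non-faulty $r$ outputs $1$ using $C$. Then the test $(\calF,B,C,\ell,r)$ had no alarm. By (c), both agents obtained the input of $z$, so one of them raised an alarm. This is a contradiction. \eproof
\end{proof}

Fix an agent of each $S(A)$, called the {\em king} of $A$. Let $x_i$ initially be the input of agent $i$.

\medskip\hrule\smallskip
\noindent{\bf Algorithm 1} for agent $i$, with one phase for each fault set $A$
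\smallskip\hrule
\begin{description}
\item[Step 1:] Set $y_i=\textsc{Weak}(x_i)$, and then $z_i=\textsc{Weak}({\bf 1}(y_i\ge\frac12))+\textsc{Weak}({\bf 1}(y_i=1))$.
\item[Step 2:] The king $a$ sends ${\bf 1}(z_a\ge1)$ along a spanning tree of $G-A$. Agents of $A$ take this bit to be $0$.
\item[Step 3:] Set $x_i=0$ if $z_i=0$, and $x_i=1$ if $z_i=2$. Otherwise set $x_i$ to the bit of Step 2.
\end{description}
After the last phase, output $x_i$.
\smallskip\hrule\medskip

Assume that all calls of {\sc Weak} succeed. If the non-faulty agents begin a phase with the same bit, they keep it. In every phase, one of the last two calls has unanimous non-faulty inputs, so the non-faulty $z_i$ differ by at most $\frac12$. In the phase $A=\calF$, every non-faulty agent receives the king's bit. This bit is $0$ if some non-faulty $z_i$ is $0$, and is $1$ if some non-faulty $z_i$ is $2$. So that phase ends in agreement. This completes the proof of Theorem~\ref{t:cons}. \eproof

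\medskip
Consensus extends to strings. We run independent instances in parallel, with error $2^{-p}\epsilon$ for position $p\ge1$. (An adversary against one instance could simulate the others.) An agent $a\in S(A)$ can now {\em publish a string under $A$}. It sends the string along a spanning tree of $G-A$, and all agents run consensus on what they received, the agents of $A$ using the zero string. W.h.p., all non-faulty agents obtain the same result, and it is $a$'s string if $\calF=A$.

\section{Byzantine Fault-Tolerant Optimization}

\begin{definition}\label{d:gamma}
For a fault set $F$, consider the sealed gluings with at most $d+1$ scenarios, one of which has fault set $F$. Let $\gamma_d(F)$ be the minimum, over these gluings, of the number of vertices that belong to all scenarios.
\end{definition}

\begin{theorem}\label{t:opt}
Problem 2 is solvable on $G(\calV,\calE)$ for some $\beta$ and $\gamma$ if and only if $G$ has no split and $\gamma_d(F)\ge1$ for every fault set $F$. In that case it is solvable with
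\[
\gamma=\gamma_d(\calF),\qquad \beta=\frac{1}{(d+1)\,\gamma_d(\calF)}.
\]
For each $F$, no algorithm for Problem 2 with error less than $\frac1{d+1}$ guarantees more than $\gamma_d(F)$ positive weights when $\calF=F$.
\end{theorem}

Thus one algorithm attains the best $\gamma$ for all fault sets at once. Since (\ref{e:prob}) forces $\beta\le1/\gamma$, its $\beta$ is optimal up to a factor $d+1$.

For $d=1$, the parameter can be read directly from $G$. Call $K\subseteq\calV-A-B$ {\em $(A,B)$-closed} if all its incoming neighbors lie in $A\cup B$, and none of its outgoing neighbors outside $A\cup B$ has a path to $K$ in $G-A$ or in $G-B$. Gluing $G-A$ to $G-B$ along a nonempty set $K$ gives a sealed gluing exactly when $K$ is $(A,B)$-closed. Hence
\[
\gamma_1(F)=\min\big\{|K| : K \text{ is nonempty and $(F,B)$-closed for some fault set } B\big\}.
\]

The proof of Theorem~\ref{t:opt} relies on the next theorem, which is a converse to Lemma~\ref{l:common}. The agents agree on a list of possible explanations of the execution. One of them is true, and together they form a sealed gluing.

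\begin{theorem}\label{t:list}
Let Assumption~\ref{a:1} hold, and let each agent have an input string. There is an algorithm after which, w.h.p., all non-faulty agents hold the same sealed gluing and the same labels on its active vertices, with the following property. For some scenario $j$ we have $F_j=\calF$, and every active vertex $v^j$ is labeled with the input of $v$.
\end{theorem}

\subsection{Agreement on a Sealed Gluing}

Let $\calP$ be a family of distinct fault sets that contains $\calF$. We use its members as scenarios. A {\em listener} is either one non-faulty agent or the whole of $\calN$.

Let $\calQ\subseteq\calP$, and let $v$ lie in no member of $\calQ$. A {\em $(v,\calQ)$-channel} is a procedure with a fixed number of rounds, available for every string length, in which $v$ starts with a string $m$. The listener's result is either a string or a {\em notice}, which is a statement about the execution. We require that, w.h.p., all agents of the listener obtain the same result, a notice is true, and a string equals $m$ whenever $\calF\in\calQ$. A channel for $\calQ$ is also a channel for each subfamily of $\calQ$.

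\begin{lemma}\label{l:fold}
Let $|\calP|\ge2$. Suppose that for every two members $A,B$ of $\calP$ we are given an agent $a$ and an $(a,\{A,B\})$-channel. Then there is a sealed gluing of $\calP$, with $a^A=a^B$ for each given triple $(a,A,B)$, in which every active vertex has a channel for the family of all scenarios to which it belongs. Besides the notices of the given channels, these channels issue only notices ``$\calF\ne A$'' with $A\in\calP$.
\end{lemma}
\begin{proof}
We combine channels by three rules. In each rule, if an inner channel gives a notice, the first such notice is the result.

{\em Union.} From a $(v,\calQ)$-channel and a $(v,\calQ')$-channel with $A\in\calQ\cap\calQ'$, we get a $(v,\calQ\cup\calQ')$-channel. Send $m$ through both. If the two strings agree, that string is the result. Otherwise the result is ``$\calF\neq A$''.

{\em Relay.} Let $(u,v)\in\calE$, with $u$ in no member of $\calQ$. From a $(v,\calQ)$-channel we get a $(u,\calQ)$-channel, in which $u$ first sends $m$ to $v$.

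{\em Key.} Let $(u,v)\in\calE$ and $u,v\notin A\cup B$. From a $(u,\{A,B\})$-channel and a $(v,\{A\})$-channel we get a $(v,\{A,B\})$-channel. Agent $u$ sends a fresh key to $v$, and $v$ sends $m$ and its tag through its channel. After that channel has finished, $u$ sends the key through its channel. If the listener finds the tag right, the string is the result. Otherwise the result is ``$\calF\ne A$''. To check this rule, suppose both inner results are strings. If $\calF=A$, both are correct, so the result is $m$. In particular the notice is always true. If $\calF=B$, the listener has the true key, and its pair was fixed while that key was secret. By Lemma~\ref{l:tag}, w.h.p.\ it accepts no string other than $m$.

Start from disjoint copies of the graphs $G-A$, $A\in\calP$. We identify $v^A$ with $v^B$ only when we have a $(v,\{A,B\})$-channel. By Union, every shared vertex then has a channel for all its scenarios. So does every other active vertex, by applying Relay backwards along a walk to a shared vertex.

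First make the given identifications. If (G1) fails for $(u,v)$ and $A,B$, then Relay gives a $(u,\{A,B\})$-channel, and we identify $u^A$ with $u^B$. If (G2) fails, then $u^A=u^B$ is shared and $v^A$ is active. So Key gives a $(v,\{A,B\})$-channel, and we identify $v^A$ with $v^B$. Each repair reduces the number of vertices, so we reach a sealed gluing. \eproof
\end{proof}

The construction in Lemma~\ref{l:fold} does not depend on the execution, so all agents can carry it out in advance and in the same way. It remains to supply the initial channels.

The set $\calV-A-B$ is $(A,B)$-closed, and so is any intersection of $(A,B)$-closed sets. Hence each $r\notin A\cup B$ lies in a smallest closed set $K_{AB}(r)$.

\begin{lemma}\label{l:pair}
Let $A\ne B$ and $v\in K_{AB}(r)$. Then $v$ can {\em transfer} a string $m$ to $r$ in the following sense: if $\calF\in\{A,B\}$, then w.h.p.\ $r$ either obtains $m$ or correctly names $\calF$.
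\end{lemma}
\begin{proof}
Apply Lemma~\ref{l:fold} with $\calP=\{A,B\}$, the listener $r$, and the trivial channel from $r$ to itself. The shared vertices form a closed set containing $r$, and hence $v$. A true notice excludes one of the two candidates for $\calF$. \eproof
\end{proof}

\begin{lemma}\label{l:meet}
Under Assumption~\ref{a:1}, every nonempty $(A,B)$-closed set $K$ meets $S(A)$ and $S(B)$.
\end{lemma}
\begin{proof}
Suppose $K\cap S(A)=\emptyset$. We show that $(A,A,B,S(A),K)$ is a split. Condition (S1) holds for both sets. Scenarios $0$ and $*$ are copies of $G-A$, so no edge of the gluing enters $S(A)$ from outside. This gives (S2) for $S(A)$. A walk from outside $K$, stopped on first reaching $K$, stays within scenarios $0$ and $*$ or within scenario $1$. It is therefore a walk in $G-A$ or in $G-B$, and (S2) for $K$ follows from closedness. The claim for $S(B)$ is symmetric. \eproof
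\end{proof}

For $A\neq B$, call a minimal nonempty $(A,B)$-closed set a {\em cell} of $\{A,B\}$. In each cell $K$ fix two {\em speakers} $a\in K\cap S(A)$ and $b\in K\cap S(B)$, possibly equal. By minimality, $a\in K=K_{AB}(b)$. A speaker may record, and then keep, a {\em verdict} on $\{A,B\}$, which is one of these two sets.

\begin{lemma}\label{l:cell}
For each cell there is an $(a,\{A,B\})$-channel with listener $\calN$ whose only notice is: ``if $\calF\in\{A,B\}$, then a speaker of this cell holds a verdict.'' If $\calF\in\{A,B\}$, then w.h.p.\ every verdict recorded in the channel equals $\calF$.
\end{lemma}
\begin{proof}
Agent $a$ transfers $m$ to $b$. If $b$ names a set, it records that set as its verdict. Next $a$ publishes $m$ under $A$. Then $b$ publishes under $B$ the string it obtained, or a special symbol if it named a set. (One extra bit distinguishes this symbol from strings.) If the first publication is not what $a$ submitted, $a$ records $B$. If the second is not what $b$ submitted, $b$ records $A$. If the two publications are the same string, that string is the result. Otherwise the result is the notice.

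All non-faulty agents obtain the same result. Let $\calF\in\{A,B\}$. Publication under $\calF$ is correct, so all verdicts are correct. For the same reason one of the two publications is $m$ or the special symbol, so a string result is $m$. If no verdict is recorded, both publications equal $m$. Hence the notice is true whenever it is issued. \eproof
\end{proof}

\medskip\hrule\smallskip
\noindent{\bf Algorithm 2}
\smallskip\hrule\smallskip
\noindent Initially $\calP$ contains all fault sets, and no cell of any pair is marked. In each iteration, perform the first step that applies.
\begin{description}
\item[Step 1:] Suppose $\calP=\{A\}$. The agents of $S(A)$ publish their inputs under $A$. Output two copies of $G-A$ glued along $S(A)$, with the published strings as labels.
\item[Step 2:] Suppose all cells of some pair $\{A,B\}\subseteq\calP$ are marked. For each $r\notin A\cup B$, take a fixed cell inside $K_{AB}(r)$. Each of its speakers transfers to $r$ its verdict, or the fact that it has none. Agent $r$ votes for a set that it named or received as a verdict, and arbitrarily if there is none. Agents of $A$ vote for $B$, and agents of $B-A$ vote for $A$. Run consensus on the votes and delete the losing set from $\calP$.
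\item[Step 3:] Choose an unmarked cell of each pair in $\calP$. Apply Lemma~\ref{l:fold} to the channels of these cells. For each active vertex of the resulting gluing, its agent sends its input through that vertex's channel. If all results are strings, output the gluing with these labels. Otherwise take the first notice. If it is ``$\calF\ne A$'', delete $A$ from $\calP$. If it is the notice of a cell, mark that cell.
\end{description}
\hrule\medskip

\begin{proof}[of Theorem~\ref{t:list}]
Every iteration but the last deletes a fault set or marks a new cell. So the number of iterations is bounded in terms of $n$, and w.h.p.\ all procedures meet their guarantees. All choices follow a fixed rule, so the non-faulty agents always hold the same $\calP$ and the same marks.

We claim that $\calF$ is never deleted. In Step 3 this holds because notices are true. In Step 2, suppose $\calF\in\{A,B\}$. Every cell has a speaker with a verdict, and all verdicts equal $\calF$. By Lemma~\ref{l:pair}, every $r\notin A\cup B$ votes for $\calF$. So does every non-faulty agent in $A\cup B$. Hence $\calF$ wins.

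The gluing of Step 1 is sealed, its active vertices are those of $S(A)$, and its labels are correct because $A=\calF$. The gluing of Step 3 is sealed by Lemma~\ref{l:fold}, and the channels give correct labels in the scenario $\calF$. \eproof
\end{proof}

\subsection{Proof of Theorem \ref{t:opt}}

\subsubsection{Impossibility.}
Let $p_0,\dots,p_d\in\calX$ be affinely independent. An algorithm for Problem 2 solves consensus: an agent with input $b$ uses the cost $\|x-p_b\|^2$, and outputs $0$ exactly when $\tx=p_0$. So $G$ must have no split.

Take a gluing that attains $\gamma_d(F)$, with scenarios $0,\dots,m$, where $m\le d$ and $F_0=F$. If a vertex fails to belong to some scenario $k\ge1$, give it the cost $\|x-p_k\|^2$ for one such $k$. Give every other vertex the cost $\|x-p_0\|^2$. If the error is less than $\frac1{d+1}$, Lemma~\ref{l:common} yields a point $\tx$ that is valid in all scenarios.

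The minimizer of a convex combination of these costs is $\sum_k\lambda_kp_k$, where $\lambda_k$ is the total weight on costs centered at $p_k$. By affine independence, $\tx$ determines the $\lambda_k$, so they are the same in all scenarios. For $k\ge1$, no cost in scenario $k$ is centered at $p_k$, so $\lambda_k=0$. In scenario $0$, therefore, only vertices that belong to all scenarios have positive weight. There are $\gamma_d(F)$ of them. This proves the upper bound. It also shows that $\gamma_d(F)\ge1$ is necessary, because the weights sum to one.

\subsubsection{Achievability.}
Run Algorithm 2 with the cost functions as inputs. Replace any label that does not describe a permitted cost by the zero function. For a scenario $j$, let $T_j$ be the set of agents $i$ with $i^j$ active, and let $h_i^j$ be the label of $i^j$. For $x\in\calX$, define
\[
D_j(x)=\Big\{\sum_{i\in T_j}\alpha_i\nabla h_i^j(x)\ :\ \sum_{i\in T_j}\alpha_i=1,\ \ 0\le\alpha_i\le\frac1{\gamma_d(F_j)}\Big\},\qquad D(x)=\bigcap_jD_j(x).
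\]

We claim that $D(x)\ne\emptyset$. Select at least $2$ and at most $d+1$ scenarios. With the identifications among them, they form a sealed gluing, because a vertex that is active there is active in the whole gluing. Let $c$ be the number of vertices that belong to all selected scenarios. By Definition~\ref{d:gamma}, $c\ge\gamma_d(F_j)\geq 1$ for each selected $j$. So the average of the gradients at $x$ of these $c$ labels lies in each selected $D_j(x)$. The claim follows from Helly's theorem.

The gradients are continuous, so $D$ has closed graph, and its values are convex subsets of some closed ball $\mathbb B$. Let $P_\calX$ be the projection on $\calX$. Kakutani's theorem, applied to the map $(x,g)\mapsto\{P_\calX[x-g]\}\times D(x)$ on $\calX\times\mathbb B$, gives a pair $(\tx,g)$ with $g\in D(\tx)$ and $\tx=P_\calX[\tx-g]$. By the projection inequality,
\begin{align}\label{e:vi}
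\langle g,\,y-\tx\rangle\ge0\qquad\text{for all } y\in\calX.
\end{align}
The fixed points form a compact set. Every agent takes the lexicographically least one and outputs its $\tx$.

Let $j$ be the true scenario of Theorem~\ref{t:list}, and let $\gamma=\gamma_d(\calF)$. Then $T_j\subseteq\calN$, and $h_i^j=h_i$ for $i\in T_j$. Since $g\in D_j(\tx)$, the polytope
\[
\Big\{\alpha\in[0,1/\gamma]^{T_j}\ :\ \sum_i\alpha_i=1,\ \ \sum_i\alpha_i\nabla h_i(\tx)=g\Big\}
\]
is nonempty. Let $\alpha$ be an extreme point of it. By (\ref{e:vi}) and convexity, $\tx$ minimizes $\sum_i\alpha_ih_i$ over $\calX$.

There are $d+1$ equality constraints, so at most $d+1$ weights lie strictly between $0$ and $1/\gamma$. If $\gamma$ weights equal $1/\gamma$, we are done. Otherwise at most $\gamma+d$ weights are positive. The largest $\gamma-1$ weights sum to at most $1-1/\gamma$. The remaining positive weights, at most $d+1$ in number, thus sum to at least $1/\gamma$. Hence the $\gamma$-th largest weight is at least $\frac1{(d+1)\gamma}$. \eproof

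\begin{remark}
The guarantee in \cite{PartIV} is asymptotic: the non-faulty estimates must approach one another and the set of valid outputs. In that sense Theorem~\ref{t:opt} holds with probability one. Repeat the algorithm in time slots of fixed length, with error $2^{-k}$ in the $k$-th slot. By the Borel--Cantelli lemma, almost surely all but finitely many outputs are common and valid. The impossibility results apply in that sense too. Lemma~\ref{l:sim} holds for infinite runs, and for $\beta>0$ the sets of valid outputs are compact, so a limit point of the estimates can take the place of the output.
\end{remark}

\subsection{Other Validity Conditions}

An {\em agreement problem} has a finite input set. For each fault set $F$ and each input vector $\iota$ on $\calV-F$, it specifies a set of valid outputs. The non-faulty agents must agree on an output that is valid for $\calF$ and their inputs.

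\begin{theorem}\label{t:all}
Under Assumption~\ref{a:1}, an agreement problem is solvable if and only if, for every sealed gluing and every assignment of inputs to its vertices, some output is valid in all scenarios.
\end{theorem}
\begin{proof}
Necessity is Lemma~\ref{l:common}. For sufficiency, run Algorithm 2 to obtain a labeled gluing $H$, and replace labels outside the input set by a default input. Build a gluing $H'$ with one scenario $(j,\iota)$ for each scenario $j$ of $H$ and each input vector $\iota$ on $\calV-F_j$ that extends the labels in $j$. Identify $v^{(j,\iota)}$ with $v^{(k,\iota')}$ when $v^j=v^k$ and this vertex is active in $H$. The vectors $\iota$ then assign an input to each vertex of $H'$.

Every two scenarios of $H'$ share a vertex. Property (G1) passes to $H'$ because a vertex with an edge to an active vertex is active. Property (G2) passes to $H'$ because the natural map from $H'$ to $H$ takes active vertices to active vertices. So $H'$ is sealed, and the agents can choose, by a fixed rule, an output valid in all its scenarios. One of these scenarios consists of $\calF$ and the true non-faulty inputs. \eproof
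\end{proof}

\subsection{Comparison with Deterministic Algorithms}

\begin{theorem}\label{t:det}
Delete (G2) and (S2) from Definitions~\ref{d:sealed} and~\ref{d:split}. Then Theorems~\ref{t:cons}--\ref{t:all} hold for deterministic, error-free algorithms. The impossibility parts also hold for randomized algorithms if the adversary reads all links. In particular, when $d=1$ and consensus is solvable, the optimal deterministic $\gamma$ is $\min_{|B|\le f}|S(\calF\cup B)|$.
\end{theorem}
\begin{proof}
In Lemma~\ref{l:sim}, condition $(*)$ only ensured that the adversary sees certain messages. It is not needed if the adversary can compute or read them. So the impossibility proofs go through.

For the algorithms, drop the clause on outgoing neighbors from the definition of a closed set. Keys were drawn only when (S2) failed in Lemma~\ref{l:report} and when (G2) failed in Lemma~\ref{l:fold}. These cases no longer arise, so all procedures are deterministic and error-free. The other proofs are unchanged, except that (G2) and (S2) need not be checked.

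Finally, two disjoint nonempty $(F,B)$-closed sets $L,R$ would now give a split $(F,B,B,L,R)$. Hence the smallest nonempty $(F,B)$-closed set is $S(F\cup B)$. \eproof
\end{proof}

The consensus part of Theorem~\ref{t:det} is the theorem of Tseng and Vaidya \cite{TV}. The effect of private links is thus captured entirely by (G2) and (S2). On the following class of networks, they make the directions of the links irrelevant.

\begin{corollary}\label{c:strong}
Suppose $G-F$ is strongly connected for every fault set $F$, and let $\overline G$ be the underlying undirected graph. With private links, consensus is solvable if and only if $n>3f$ and $\overline G$ is $(2f+1)$-connected. In that case $\gamma_d(F)=\max\{0,\,n-|F|-df\}$.
\end{corollary}
\begin{proof}
Here (S1) and (S2) say that $L$ is a union of components of $\overline G-A-B$, and that $R$ is a union of components of $\overline G-A-C$. If $n\le3f$, partition $\calV$ into fault sets $A,B,C$ with $B,C\neq\emptyset$, and take $L=C$, $R=B$. If some $A\cup B$ disconnects $\overline G$, take $C=B$ and let $L,R$ be two components. Both choices give splits. In all other cases, $L$ and $R$ both contain the nonempty set $\calV-A-B-C$, so there is no split.

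Every vertex of a sealed gluing is now active. By (G1), (G2) and the connectivity of $\overline G$, any two scenarios $j,k$ share all of $\calV-F_j-F_k$. Conversely, identifying all copies of each agent gives a sealed gluing. So exactly $n-|\bigcup_jF_j|$ vertices belong to all scenarios, and the formula follows. \eproof
\end{proof}

\begin{example}
Place $n>3f$ agents on a cycle, and let each speak only to the next $f+1$ agents. Removing $f$ agents leaves a strongly connected graph. Removing $2f$ agents creates at most one gap longer than $f$, so $\overline G$ is $(2f+1)$-connected. By Corollary~\ref{c:strong}, this network achieves the same $\gamma$ as the complete network in every dimension. Yet no deterministic algorithm can even reach consensus on it. Incoming degree $f+1$ is the least possible: if the incoming neighbors of $v$ form a fault set $A$, then $(A,A,\{v\},\{v\},\calV-A-\{v\})$ is a split.
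\end{example}

\begin{example}
Let $d=1$. Take a clique $Q$ of $3f+1$ agents and a set $Q_0\subset Q$ of size $f+1$. Every other agent hears all of $Q$ and speaks only to $Q_0$. Deterministic consensus is solvable, since $Q$ can agree and then inform the others. Let $\calF$ consist of $f$ agents of $Q_0$, and choose $B\subset Q-\calF$ of size $f$ containing the last agent of $Q_0$. Then $S(\calF\cup B)=Q-\calF-B$, so every deterministic algorithm has $\gamma\le f+1$. With private links, Corollary~\ref{c:strong} gives $\gamma=n-2f$.
\end{example}

\section{Discussion}

We characterized the directed networks on which Byzantine consensus is solvable with private links, and found the optimal $\gamma$ of Su and Vaidya's problem for every network and dimension, with and without private links. The common reason is that an adversary can simulate every sealed gluing, while the agents can always narrow their uncertainty down to one such gluing.

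Several questions remain. Our algorithms enumerate fault sets and exchange whole cost functions. We do not know how much of the gain from private links is available to efficient algorithms, or to iterative algorithms with little memory like those in \cite{PartIV}. The factor $d+1$ in $\beta$ may be improvable. We have also not treated asynchronous networks, where the order in which tags and keys are revealed is harder to enforce.

\end{document}
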